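\documentclass[10pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorems}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newenvironment{proofs}{{\indent \it \textbf{Proof}:\quad}}{\hfill $\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{On Optimal Grids for the Squared-Error Rate-Distortion Function: Exact Asymptotics for the Scalar Gaussian Source and a High-Resolution Law for Light-Tailed Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete scheme for the rate-distortion function of a continuous source restricts the reproduction to $n$ nodes. We determine the accuracy of the best such scheme, under squared error, in two regimes. For a unit-variance scalar Gaussian source and any fixed distortion $0<D<1$, the least error is asymptotic to $\frac12\sqrt{\pi n(1-q^2)}\,q^{2n}$, where $0<q<1$ and $q+q^{-1}=2/(1-D)$. The same formula gives the capacity gap of the best $n$-point constellation for the Gaussian channel. For a bounded light-tailed density $p$ on $\R^d$, we let $D\to0$ and then $\varepsilon\to0$. The least number of nodes giving accuracy $\varepsilon$ is then asymptotic to $\theta_dD^{-d/2}\int(\log_+(p/\varepsilon))^{d/2}dx$, and the integrand is the density of the optimal grids. The constant $\theta_d$ depends only on the dimension. We evaluate it for $d=1,8,24$, where it is attained by the integer, $E_8$ and Leech lattices.
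\end{abstract}

\section{Introduction}
The rate-distortion function (RDF) of a continuous source \cite{berger} is seldom known in closed form. In practice one restricts the reproduction to a finite grid and runs the Blahut-Arimoto (BA) algorithm \cite{blahut,arimoto}, whose cost per iteration is proportional to the number $n$ of nodes. Chen, Wu, Zhang, Wu and Wu \cite{chen} studied the convergence of this procedure on equidistant grids. For compactly supported sources in $\R^d$ they bounded the error by $O(n^{-1/d})$, so that $O(\varepsilon^{-d})$ nodes give accuracy $\varepsilon$. They proposed the design of more efficient, non-uniform grids as a further problem.

This raises two questions: how many nodes are really necessary, and where should they be placed? The answers also matter for coding. The RDF restricted to a grid is the performance limit of codes whose letters are taken from that grid \cite{finamore}, such as trellis-coded quantizers \cite{tcq}. For a bounded scalar source under squared error, finitely many nodes are exactly optimal at each positive distortion \cite{fix,rose}. Two regimes are therefore natural: fixed distortion for a source whose optimal reproduction is continuous, and small distortion for general sources.

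The closest earlier results concern approximation by finite Gaussian mixtures. Wu and Verd\'u \cite{wuverdu} showed that the $n$-point Gauss-Hermite constellation comes within $O((\mathsf{snr}/(1+\mathsf{snr}))^{2n})$ of the capacity of the Gaussian channel. Ma, Wu and Yang \cite{mwy} corrected a converse bound of \cite{wuverdu}, and found the number of components needed for compactly supported and sub-Gaussian mixing distributions up to constant factors. For Gaussian mixing, this leaves a constant factor in the exponent undetermined. For the amplitude-constrained channel, Barletta and Dytso \cite{bd} found the number of inputs needed for a polynomially small capacity gap, also up to constant factors. We know of no earlier determination of the optimal exponent in the Gaussian problem, or of a sharp node count for general sources.

Our first result gives the exponent, the polynomial factor and the constant. Let $R_n(D)$ be the least rate attainable with $n$ nodes. For the source $\mathcal N(0,\sigma^2)$ under squared error and fixed $0<D<\sigma^2$, we prove
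\begin{equation}\label{intro1}
R_n(D)-R(D)\sim\tfrac12\sqrt{\pi n(1-q^2)}\;q^{2n},\qquad q+q^{-1}=\frac{2\sigma^2}{\sigma^2-D},\quad 0<q<1 .
\end{equation}
The same proof gives the exact asymptotics of the constellation problem of \cite{wuverdu}.

Our second result concerns bounded densities $p$ on $\R^d$ that satisfy the tail condition \eqref{assump}. Compactly supported bounded densities, log-concave densities and finite Gaussian mixtures all qualify. Let $N(D,\varepsilon)$ be the least number of nodes giving accuracy $\varepsilon$ under squared error. When first $D\to0$ and then $\varepsilon\to0$, we prove
\begin{equation}\label{intro2}
N(D,\varepsilon)\sim\theta_d\,D^{-d/2}\int\Big(\log_+\frac{p(x)}{\varepsilon}\Big)^{d/2}dx ,
\end{equation}
and we show that the integrand is the density of optimal grids. This is an analogue of Zador's theorem \cite{zador,graf}, in which the optimal density for quantization is $p^{d/(d+2)}$. We also show that $\theta_1=(2\pi)^{-1}$, $\theta_8=(8\pi^2)^{-4}$ and $\theta_{24}=(4\pi)^{-24}$.

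Several ideas in the proofs come from elsewhere. Rescaled Gauss-Hermite rules have been used for kernel quadrature \cite{karvonen}, and positive rules obtained by altering the last recurrence coefficients are studied in \cite{peherstorfer,xu}. Our use of geometric means follows Szeg\H{o}'s theory \cite{szego} and has a counterpart in rational approximation \cite{bsw}. Fourier lower bounds for approximating a flat density by a Gaussian mixture appear in \cite{mwy,wbd}, and a local version of that problem is treated in \cite{fbd}. Our lower bound on $\theta_d$ is a linear programming bound of the type in \cite{dgs,ce}, evaluated with the functions constructed in \cite{viazovska,ckmrv}.

Section II defines the problems and relates them to Gaussian mixtures. Section III proves \eqref{intro1}, and Section IV proves \eqref{intro2}. Section V gives examples, and Section VI concludes.

\section{Preliminaries}

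\subsection{The Continuous RD Problem}
Let $X\in\R^d$ have a bounded density $p$ and a finite second moment, so that its differential entropy $h(X)$ is finite. Logarithms are natural and $|\cdot|$ is the Euclidean norm. The RDF and the Shannon lower bound are
\[
R(D)=\inf\{I(X;Y):\E|X-Y|^2\le dD\},\qquad R_L(D)=h(X)-\tfrac d2\log(2\pi eD).
\]
We have $R\ge R_L$, with equality for $\mathcal N(0,\sigma^2)$ when $D\le\sigma^2$ \cite{berger}. Let $\varphi_D$ be the density of $\mathcal N(0,DI_d)$. For a probability measure $r$, put
\[
K(r,D)=\KL(p\,\|\,r*\varphi_D).
\]
Up to an additive constant, this is the objective of the BA algorithm and of \cite{chen} at slope $\beta=1/(2D)$.

\subsection{Discretization of the Continuous RD Problem}
For a finite grid $A\subset\R^d$, define $R_A(D)$ as $R(D)$ with the extra constraint $Y\in A$. Put
\[
R_n(D)=\inf_{\#A\le n}R_A(D),\qquad N(D,\varepsilon)=\min\{\#A:R_A(D)\le R(D)+\varepsilon\}.
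\]
Only the reproduction is discretized; integrals over the source are exact. The following lemma passes between the two forms of the problem. Write $\ell(x)=x-1-\log x$.

\begin{lemma}\label{reduce}
(a) If $\E|X-Y|^2\le dD$, then $I(X;Y)\ge R_L(D)+K(P_Y,D)$.

(b) Let $0<D_-<D<D_+$ and $\varepsilon<\frac d2\min\{\ell(D/D_-),\ell(D/D_+)\}$. For $u\in[D_-,D_+]$, let $r_u$ be a probability measure with $n$ atoms, whose locations and weights are continuous in $u$. If $K(r_u,u)\le\varepsilon$ for all $u$, then $R_A(D)\le R_L(D)+\varepsilon$ for the support $A$ of some $r_u$.
\end{lemma}
\begin{proofs}
The divergence of $P_{XY}$ from $\varphi_D(x-y)\,dx\,dP_Y(y)$ is
\[
-h(X|Y)+\tfrac d2\log(2\pi D)+\E|X-Y|^2/(2D)\le I(X;Y)-R_L(D).
\]
Taking $x$-marginals gives (a).

For (b), use the test channel $P(y|x)\propto r_u(y)\varphi_u(x-y)$. Its distortion $d\cdot\delta(u)$ is continuous in $u$. By (a) and a direct computation,
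\[
R_L(\delta(u))\le I(X;Y)\le\E\log\frac{P(Y|X)}{r_u(Y)}=R_L(\delta(u))-\tfrac d2\ell(\delta(u)/u)+K(r_u,u).
\]
Hence $\frac d2\ell(\delta(u)/u)\le\varepsilon$, which forces $\delta(D_-)<D<\delta(D_+)$. Choose $u$ with $\delta(u)=D$.
\end{proofs}

\subsection{Notations from Mathematical Analysis}
We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\log_+=\max(\log,0)$. The positive constants $c,C$ may change from line to line. The mean of a function $F$ over the circle $|z|=\varrho$ is $\langle F\rangle_\varrho$. For probability densities we use the inequality $\int(\sqrt p-\sqrt g)^2\le\KL(p\|g)$.

Let $\gamma=\mathcal N(0,1)$, and let $h_k$ be its orthonormal polynomials, so that $\sum_kh_k(\xi)u^k/\sqrt{k!}=e^{u\xi-u^2/2}$. We need the recurrence, the uniform bound and Mehler's formula \cite{szego,indritz}:
\begin{gather}
\xi h_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad |h_k(\xi)|\le e^{\xi^2/4},\label{herm}\\
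\sum_{k\ge0}u^kh_k(a)h_k(b)=\frac1{\sqrt{1-u^2}}\exp\frac{2uab-u^2(a^2+b^2)}{2(1-u^2)},\qquad 0<u<1.\label{mehler}
\end{gather}
A sequence of polynomials $\sum_{j\ge-L}b_j^{(n)}h_{n-j}$, with $L$ fixed, has \emph{symbol} $b(z)=\sum b_jz^j$ if $b_j^{(n)}\to b_j$ for each $j$. By \eqref{herm}, multiplication by $\xi/\sqrt n$ multiplies the symbol by $z+z^{-1}$ and preserves boundedness in $L^2(\gamma)$.

\section{Exact Convergence Rate for the Gaussian Source}

\begin{theorems}\label{gauss}
Let $X\sim\mathcal N(0,\sigma^2)$ and fix $0<D<\sigma^2$. Put
\[
\rho=1-\frac D{\sigma^2},\qquad q=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \Lambda_n=\sqrt{\pi n(1-q^2)}\,q^{2n}.
\]
As $n\to\infty$, each of
\[
R_n(D)-R(D),\qquad \inf_r\KL(p\,\|\,r*\varphi_D),\qquad \inf_r\KL(r*\varphi_D\,\|\,p)
\]
is asymptotic to $\Lambda_n/2$. The infima are over probability measures with at most $n$ atoms.
\end{theorems}

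By scaling we take $\sigma=1$. Constants in this section may depend on $D$, but not on $n$. Two lemmas prepare the proof. The first diagonalizes the smoothing operator. Set
\[
\tau=\sqrt{1-\rho^2},\quad s=\sqrt{\rho\tau},\quad \lambda=\sqrt{\frac{1-q}{1+q}},\quad W(\xi)=\sqrt\tau\,e^{(1-\tau)\xi^2/2},
\]
\[
H_m(\xi)=h_m(\sqrt2\,\xi),\qquad f_m(x)=\lambda^{-1/2}h_m(x/\lambda)\,e^{-(\lambda^{-2}-1)x^2/4}.
\]
The $f_m$ form an orthonormal basis of $L^2(p)$, and the $H_m$ are orthonormal for $\mathcal N(0,1/2)$. Since $2\log(1/q)<q^{-1}-q$, we can fix
\[
2\log(1/q)<t_0<t_1<q^{-1}-q,\qquad x_0=\sqrt{2nt_0},\quad x_1=\sqrt{2nt_1}.
\]
The first inequality gives
\begin{equation}\label{tail}
\int_{|x|>x_0}(1+x^2)p(x)\,dx\le Ce^{-cn}q^{2n}.
\end{equation}

\begin{lemma}\label{basis}
For all $m$ and $\xi$,
\begin{equation}\label{diag}
W(\xi)\int f_m(x)\varphi_D(x-s\xi)\,dx=(1-q^2)^{1/4}q^{m/2}H_m(\xi),\qquad
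\int f_mp=(1-q^2)^{1/4}q^{m/2}\int H_m\,d\gamma .
\end{equation}
Moreover, there is $0<\delta<\log(1/q)$ such that
\begin{equation}\label{fbound}
q^{m/2}|f_m(x)|\le C\ \text{ on }\R,\qquad q^{m/2}|f_m(x)|\le Ce^{-cn}e^{-\delta(m-2n)/2}\ \text{ for }|x|\le x_1 .
\end{equation}
\end{lemma}
\begin{proofs}
We have $\rho=2q/(1+q^2)$, $D=(1-q)^2/(1+q^2)$ and $\tau=(1-q^2)/(1+q^2)$. Completing the square, and then using \eqref{mehler} with $u=\sqrt q$, gives
\begin{equation}\label{kernel}
\frac{W(\xi)\varphi_D(x-s\xi)}{p(x)}=\frac{e^{\xi^2/2}}{\lambda}\exp\Big(-\frac{q\,(x-s\xi/\rho)^2}{(1-q)^2}\Big)=(1-q^2)^{1/4}\sum_mq^{m/2}H_m(\xi)f_m(x).
\end{equation}
By \eqref{herm} the series also converges in $L^2(p)$, so the first identity in \eqref{diag} follows. Another use of \eqref{mehler} gives
\[
u^mf_m(x)^2\le\frac1{\lambda\sqrt{1-u^2}}\exp\Big[\frac{x^2}{\lambda^2}\Big(\frac u{1+u}-\frac q{1+q}\Big)\Big].
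\]
The choice $u=q$ proves the first bound in \eqref{fbound}. For $u=qe^\delta$ the exponent is $x^2(\delta/(q^{-1}-q)+O(\delta^2))$. If $\delta$ is small and $|x|\le x_1$, this is at most $2n\delta-cn$, which proves the second bound.

Finally, under the probability measure $W\,d\gamma$ the variable $s\xi$ has law $\mathcal N(0,1-D)$. As $f_m$ is bounded, integrating the first identity in \eqref{diag} against $\gamma$ gives the second.
\end{proofs}

The second lemma describes products. Write $h_kh_l=\sum_mc(k,l;m)H_m$, and put
\[
M=\lceil\log^2n\rceil,\qquad \omega(z)=(1-z^2)^{-1/2}=\sum_{j\ge0}\omega_jz^j .
\]

\begin{lemma}\label{product}
If $|k-n|\le2M$, $|l-n|\le2M$ and $0\le j\le2M$, then uniformly
\begin{equation}\label{prod}
c(k,l;k+l-j)=(\pi n)^{-1/4}\,\omega_j\,\big(1+O(M^3/n)\big).
\end{equation}
For every real polynomial $U$, each coefficient of $U^2$ in the basis $H_m$ has absolute value at most $\sqrt2\int U^2d\gamma$.
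\end{lemma}
\begin{proofs}
Integrating three generating functions against $\mathcal N(0,1/2)$ gives
\[
\sum_{k,l,m}c(k,l;m)\frac{u^kv^lw^m}{\sqrt{k!\,l!\,m!}}=\exp\Big(-\frac{(u-v)^2}4+\frac{(u+v)w}{\sqrt2}\Big).
\]
So both sides of \eqref{prod} vanish for odd $j$. Let $j=2i$, $m=k+l-2i$ and, by symmetry, $k\ge l$. Square brackets denote coefficient extraction. Expanding $e^{a(u-v)+b(u+v)}$ in two ways shows that
\[
k!\,l!\,[u^kv^l](u-v)^{2i}(u+v)^m=(2i)!\,m!\,[a^{2i}](1+a)^k(1-a)^l .
\]
Since $(1+a)^k(1-a)^l=(1-a^2)^l(1+a)^{k-l}$, we obtain
\[
c(k,l;m)=\sqrt{\frac{m!}{2^mk!\,l!}}\;\frac{(2i)!}{4^i\,i!}\sum_{b=0}^i(-1)^b\binom l{i-b}\binom{k-l}{2b}.
\]
The $b$-th term has absolute value at most $\binom li(CM^3/n)^b$. Hence, up to factors $1+O(M^3/n)$, the sum is $n^i/i!$, and the square root is $(\pi n)^{-1/4}n^{-i}$ by Stirling's formula. As $\omega_{2i}=4^{-i}\binom{2i}i$, this proves \eqref{prod}. The last assertion holds because the coefficient is $\pi^{-1/2}\int U^2H_me^{-\xi^2}d\xi$ and $|H_m|\le e^{\xi^2/2}$.
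\end{proofs}

We now prove Theorem \ref{gauss}.

\begin{proofs}
\textbf{We first prove the lower bounds.} Let $r_n$ have at most $n$ atoms, located at points $y_i=s\xi_i$. Let $g=r_n*\varphi_D$, and let $K_n$ be either $\KL(p\|g)$ or $\KL(g\|p)$. Choose a real polynomial $P_n$ of degree at most $n$, vanishing at all $\xi_i$, with $\int P_n^2d\gamma=1$. Pass to a subsequence along which $K_n/\Lambda_n$ tends to its lower limit and $P_n$ has a symbol $a(z)$. This symbol has real coefficients and lies in the Hardy space $H^2$ of the unit disc.

Fix a real polynomial $v$ of degree $L$. Then $U_n=P_n\,v(\xi/\sqrt n)$ is bounded in $L^2(\gamma)$ and has symbol $b(z)=a(z)v(z+z^{-1})$. Write $U_n^2=\sum_{m\le2n+2L}c_mH_m$. By Lemma \ref{product}, the $c_m$ are bounded. For $-2L\le j\le M$, the number $(\pi n)^{1/4}c_{2n-j}$ is $O((1+j+2L)^2)$, and for fixed $j$ it tends to $[z^j](b^2\omega)$. Since $\sqrt n\,q^M\to0$, dominated convergence gives
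\begin{equation}\label{Slim}
\sqrt{\pi n}\,q^{2n}\sum_mq^{-m}c_m^2\longrightarrow S:=\langle|b^2\omega|^2\rangle_{\sqrt q}.
\end{equation}
For a constant $\alpha>0$, define the test function
\[
f=\alpha\Lambda_n(1-q^2)^{-1/4}\sum_mq^{-m/2}c_mf_m .
\]
Let $Z\sim\gamma$. From \eqref{diag} and \eqref{Slim},
\begin{equation}\label{test}
\E f(y_i+\sqrt DZ)=0,\qquad \int fp=\alpha\Lambda_n\int U_n^2d\gamma,\qquad \int f^2p=\alpha^2\Lambda_n(S+o(1)).
\end{equation}
From \eqref{fbound}, $|f|\le C\sqrt n$ on $\R$ and $|f|\le Ce^{-cn}$ on $[-x_1,x_1]$.

Let $\tilde f=f\,1_{[-x_1,x_1]}$. We claim that
\begin{equation}\label{trunc}
|\E\tilde f(y_i+\sqrt DZ)|\le Ce^{-cn}\Pr\{|y_i+\sqrt DZ|>x_0\}.
\end{equation}
If $|y_i|\ge x_0$, the probability is at least $1/2$ and the claim is clear. Otherwise \eqref{test} bounds the left side by $C\sqrt n\Pr\{|y_i+\sqrt DZ|>x_1\}$. The claim then follows from $\Pr\{Z>t+t'\}\le e^{-t'^2/2}\Pr\{Z>t\}$, valid for $t,t'\ge0$.

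Average \eqref{trunc} over $r_n$ and use $g\le2p+2(\sqrt p-\sqrt g)^2$ and \eqref{tail}. This gives $|\int\tilde fg|\le Ce^{-cn}(\Lambda_n+K_n)$. Also $\int(f-\tilde f)p=o(\Lambda_n)$ by \eqref{tail}. The variational formula for divergence and $\log x\le x-1$ give
\[
\KL(p\|g)\ge\int p\log(1+\tilde f)-\int\tilde fg,\qquad \KL(g\|p)\ge\int p\,(1-e^{-\tilde f})-\int\tilde fg .
\]
Since $\tilde f\to0$ uniformly, a second-order expansion yields, in both cases,
\begin{equation}\label{quad}
\lim\frac{K_n}{\Lambda_n}\ge\alpha\liminf\int U_n^2d\gamma-\frac{\alpha^2S}2 .
\end{equation}

If $a=0$, take $v=1$ and $\alpha=1$; the right side is then $1$. Suppose $a\ne0$. Fatou's lemma and the best choice of $\alpha$ bound the left side of \eqref{quad} below by $\langle|b|^2\rangle_1^2/(2S)$ whenever $v\neq0$. It remains to choose $v$. For a real cosine polynomial $T(\vartheta)=\sum_{k\ge1}T_k\cos k\vartheta$, put
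\[
\Phi(z)=\sum_{k\ge1}T_k\frac{z^k+z^{-k}}{q^{k/2}+q^{-k/2}} .
\]
This is a real polynomial in $z+z^{-1}$. It is real with mean zero on $|z|=1$, and its real part on $|z|=\sqrt q$ is $T$. Let $v(z+z^{-1})$ run through the partial sums of $\sum_k\Phi^k/k!$, which converge uniformly on both circles. Jensen's inequality in the numerator then gives
\[
\sup_v\frac{\langle|b|^2\rangle_1^2}{S}\ge\frac{\exp(4\langle\log|a|\rangle_1)}{\langle|a^2\omega|^2e^{4T}\rangle_{\sqrt q}} .
\]
For $\eta>0$, the function $\Psi=\log(|a^2\omega|^2+\eta)$ is continuous and even in $\vartheta$ on $|z|=\sqrt q$. Let $4T$ approach $\langle\Psi\rangle_{\sqrt q}-\Psi$ uniformly, and then let $\eta\to0$. Since $\langle\log|\omega|\rangle_{\sqrt q}=0$, the infimum of the denominator is at most $\exp(4\langle\log|a|\rangle_{\sqrt q})$. This does not exceed the numerator, because $a\in H^2$. Thus $\liminf K_n/\Lambda_n\ge1/2$. Lemma \ref{reduce}(a) gives the same bound for $R_n(D)-R(D)$.

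\textbf{Next, we construct the grids.} The function
\[
a^*(z)=\prod_{k\ge1}(1-q^{2k}z^2)^{-1/2}
\]
is analytic and has no zeros in $|z|<1/q$. On $|z|=\sqrt q$ we have $1/z=\bar z/q$, and hence $a^*(1/z)=\overline{a^*(z)\omega(z)}$. Given $\eta>0$, we can therefore choose a Taylor polynomial $a$ of $a^*$, of degree $2L$ and with no zeros in $|z|\le1$, such that
\begin{equation}\label{kappa}
\kappa(z):=\frac{a(1/z)}{a(z)\omega(z)}=\sum_{j\ge-2L}\kappa_jz^j\quad\text{satisfies}\quad\sum_jq^j\kappa_j^2=\langle|\kappa|^2\rangle_{\sqrt q}\le1+\eta .
\end{equation}
Let $B_k$ be the monic orthogonal polynomials for the even weight $\sqrt{4-x^2}/|a(e^{i\vartheta})|^2$, where $x=2\cos\vartheta$. The Bernstein-Szeg\H{o} formula \cite[Theorem 2.6]{szego} states that
\begin{equation}\label{BS}
B_k(z+z^{-1})=\frac{z^{-k-1}a(z)-z^{k+1}a(1/z)}{z^{-1}-z},\qquad k\ge L .
\end{equation}
So $B_{k+1}=xB_k-\beta_k^2B_{k-1}$ with $\beta_k>0$, and $\beta_k=1$ for $k>L$.

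Let $n'=n-L-1$. Consider the symmetric tridiagonal matrix with indices $0,\dots,n-1$, zero diagonal, and $(k-1,k)$ entry
\[
\sqrt k\quad(1\le k\le n'),\qquad \sqrt n\,\beta_{n-k}\quad(n'<k<n).
\]
Let $\mu=\sum_{i=1}^nw_i\delta_{\xi_i}$ be its spectral measure at index $0$, so that all $w_i>0$. Put $e_m=\int H_m\,d(\gamma-\mu)$. We need three facts.

First, the orthonormal polynomials of $\mu$ up to degree $n'$ are the $h_k$, and $\mu$ and $\gamma$ have equal moments up to degree $2n'+1$. Hence $e_m=0$ for $m<2n-2L$.

Second, expanding the determinant at the entry $(n'-1,n')$ shows that the $\xi_i$ are the zeros of
\[
P_n=B_{L+1}(\xi/\sqrt n)\,h_{n'}-\sqrt{n'/n}\;B_L(\xi/\sqrt n)\,h_{n'-1}=\sum_{j=0}^{2L+2}a_j^{(n)}h_{n-j}.
\]
By \eqref{BS}, its symbol is $z^{L+1}B_{L+1}-z^{L+2}B_L=a(z)$. More precisely, \eqref{herm} gives $a_j^{(n)}=a_j+O(1/n)$.

Third, we claim that
\begin{equation}\label{crude}
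|\xi_i|\le2\sqrt n,\qquad \sum_iw_ie^{\xi_i^2/2}\le Cn^{5/2},\qquad \sup_m|e_m|\le Cn^{5/2}.
\end{equation}
Every $(k-1,k)$ entry of the matrix lies between $0$ and $\sqrt n\beta_{n-k}$. Its spectral radius is thus at most $\sqrt n$ times the largest zero of $B_n$, which gives the first bound.

For the second bound, $\psi=h_ne^{-\xi^2/4}$ solves $\psi''+Q\psi=0$, where $Q=n+\frac12-\xi^2/4\ge\frac12$ for $|\xi|\le2\sqrt n$. On this interval $\psi^2+\psi'^2/Q$ has derivative $-Q'\psi'^2/Q^2$. It is therefore smallest at $0$, where it is at least $cn^{-1/2}$. Using $h_n'=\sqrt nh_{n-1}$, and then $L+1$ steps of the recurrence, we get
\[
n^{-3/2}e^{\xi^2/2}\le C(h_n^2+h_{n-1}^2)\le C(h_{n'}^2+h_{n'-1}^2),\qquad|\xi|\le2\sqrt n .
\]
Now $1/w_i$ is the sum of the squares of the orthonormal polynomials of $\mu$ at $\xi_i$. Hence $w_ie^{\xi_i^2/2}\le Cn^{3/2}$. The last bound in \eqref{crude} follows from $|H_m|\le e^{\xi^2/2}$ and $\int H_md\gamma=\sqrt{\omega_m}\le1$.

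\textbf{We now compute the error of these grids.} Since $P_n$ vanishes on the support of $\mu$,
\[
\int P_nh_{n+k}\,d(\gamma-\mu)=a^{(n)}_{-k},\qquad-2L\le k\le M,
\]
where the right side is zero for $k>0$. Put $\tilde e_j=(\pi n)^{-1/4}e_{2n+j}$. By Lemma \ref{product}, these equations read
\[
\sum_{j=-2L}^k\big([z^{k-j}](a\omega)+O(M^3/n)\big)\,\tilde e_j=a_{-k}+O(1/n).
\]
Without the error terms, this triangular Toeplitz system has the solution $\kappa_j$. The inverse of its matrix is bounded in the maximum norm independently of $M$, because $\sqrt{1-z^2}/a(z)$ has absolutely summable coefficients. The perturbation has norm $O(M^4/n)$. Hence $\tilde e_j=\kappa_j+O(M^4/n)$ uniformly for $j\le M$.

Define
\begin{equation}\label{grid}
\tilde r=\sum_iw_iW(\xi_i)\,\delta_{s\xi_i},\qquad G=(\tilde r*\varphi_D)/p .
\end{equation}
By \eqref{kernel} and \eqref{crude}, $0<G\le Cn^{5/2}$. By \eqref{diag},
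\[
1-G=(1-q^2)^{1/4}\sum_{m\ge2n-2L}q^{m/2}e_mf_m ,
\]
in $L^2(p)$ and locally uniformly. Apply Parseval's identity, using \eqref{crude} for $m>2n+M$. We obtain
\begin{equation}\label{chi}
\int(G-1)^2p=\Lambda_n\big(\langle|\kappa|^2\rangle_{\sqrt q}+o(1)\big).
\end{equation}
In particular, the mass $\zeta$ of $\tilde r$ tends to $1$. For $r=\tilde r/\zeta$, the inequalities $1-1/\zeta\le\log\zeta\le\zeta-1$ give
\[
\KL(p\|r*\varphi_D)\le\int(G-1-\log G)\,p,\qquad \KL(r*\varphi_D\|p)\le\frac1\zeta\int(G\log G-G+1)\,p .
\]
On $|x|\le x_1$, \eqref{fbound} and \eqref{crude} show that $G\to1$ uniformly. Both integrands there are $(\frac12+o(1))(G-1)^2p$. The nodes are $O(\sqrt n)$, so $-\log G\le C(n+x^2)$ everywhere. With $G\le Cn^{5/2}$ and \eqref{tail}, the region $|x|>x_1$ thus contributes $o(\Lambda_n)$. Both divergences are therefore at most $\frac12(1+\eta+o(1))\Lambda_n$.

\textbf{Finally, we meet the distortion constraint.} Keep $\mu$ fixed. For $|u-D|\le n^{-2}$, define $r_u$ by normalizing \eqref{grid} with $D$ replaced by $u$ in $s$ and $W$. The $e_m$ do not change, while $q$ changes by $O(n^{-2})$. So $\Lambda_n$ changes by a factor $1+o(1)$, and the estimates above hold uniformly in $u$. Since $\Lambda_n=o(n^{-4})$, Lemma \ref{reduce}(b) gives $R_n(D)-R(D)\le\frac12(1+\eta+o(1))\Lambda_n$. Let $\eta\to0$.
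\end{proofs}

\begin{corollary}
Fix $\mathsf{snr}>0$. Let $C_n$ be the supremum of $I(Y;Y+Z)$ over real $Y$ with at most $n$ values and $\E Y^2\le\mathsf{snr}$, where $Z\sim\mathcal N(0,1)$ is independent of $Y$. Then
\[
\tfrac12\log(1+\mathsf{snr})-C_n\sim\tfrac12\sqrt{\pi n(1-q^2)}\,q^{2n},\qquad q=\frac{\mathsf{snr}}{1+\mathsf{snr}+\sqrt{1+2\,\mathsf{snr}}} .
\]
\end{corollary}
\begin{proofs}
Take $\sigma=1$ and $D=1/(1+\mathsf{snr})$, which gives this value of $q$. The density $g$ of $\sqrt D(Y+Z)$ has second moment at most $1$. So the gap is $\frac12\log(2\pi e)-h(g)\ge\KL(g\|p)$, and Theorem \ref{gauss} gives the lower bound.

For the upper bound, take $r_u$ as in the last step above. Let $g_u=r_u*\varphi_u$ have second moment $v_u$. Since $\frac12\ell(v_u)\le\KL(g_u\|p)$, we have $v_u=1+O(\sqrt{\Lambda_n})$. If $\sqrt u\,Y$ has law $r_u$, then $\E Y^2=v_u/u-1$. By continuity, this equals $\mathsf{snr}$ for some $u$ with $|u-D|\le n^{-2}$. For that input the gap is $\KL(g_u\|\mathcal N(0,v_u))\le\KL(g_u\|p)$.
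\end{proofs}

\section{Node Complexity and Optimal Grids at High Resolution}
We turn to general sources in $\R^d$, and begin with the constant $\theta_d$. Write $\hat F(\xi)=\int F(y)e^{-i\xi\cdot y}dy$. Let $\mathcal B$ be the set of Schwartz functions whose transform has compact support in the open unit ball. Let $\mathcal M$ be the set of positive measures $\mu$ that integrate every $F\in\mathcal B$ exactly, \textit{i.e.}, $\int F\,d\mu=\int F\,dy$. By Poisson summation, $\mathcal M$ contains a measure on $2\pi\mathbb Z^d$.

Let $n_d(L)$ be the least number of support points that a member of $\mathcal M$ can have in an open axis-parallel cube of side $L$. Translation invariance gives $n_d(L')\ge\lfloor L'/L\rfloor^dn_d(L)$. Hence we may define
\begin{equation}\label{theta}
\theta_d=\lim_{L\to\infty}\frac{n_d(L)}{L^d}=\sup_L\frac{n_d(L)}{L^d}\le(2\pi)^{-d}.
\end{equation}

Fix $F_0\in\mathcal B$ with $F_0\ge0$ and $F_0\ge1$ on a unit cube. Testing with its translates gives, uniformly over $\mu\in\mathcal M$,
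\begin{equation}\label{mass}
\mu(\text{any unit cube})\le C,\qquad\mu(\text{any ball of radius }C)\ge c .
\end{equation}
Here the first bound controls the tails of $F_0$ and so implies the second. For smooth compactly supported $\chi$, we also have
\begin{equation}\label{weak}
\int\chi(y/L)\,d\mu(y)=L^d\int\chi+O(L^{d-1})\qquad(L\to\infty)
\end{equation}
uniformly over $\mathcal M$. To see this, compare $\chi(\cdot/L)$ with its convolution with $F_0/\int F_0$, which lies in $\mathcal B$.

\begin{theorems}\label{const}
We have $\theta_d>0$ for every $d$, and $\theta_1=(2\pi)^{-1}$, $\theta_8=(8\pi^2)^{-4}$, $\theta_{24}=(4\pi)^{-24}$.
\end{theorems}
\begin{proofs}
Let $F\ge0$ be a nonzero even Schwartz function with $\hat F\le0$ on $|\xi|\ge1$. We claim that
\begin{equation}\label{LP}
\theta_d\ge F(0)\Big/\int F .
\end{equation}
Given $\eta>0$, cutting off $\hat F$ smoothly near the unit sphere gives an even $F_1\in\mathcal B$ with $\int F_1=\int F$ and $\hat F\le\hat F_1+\eta\hat\varphi_1$. Let $\mu$ attain $n_d(L)$ in $(0,L)^d$. Let $0\le\chi\le1$ be smooth with compact support in $(0,1)^d$, and put $\nu=\chi(\cdot/L)\mu$. By the Cauchy-Schwarz inequality and Fourier inversion,
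\[
F(0)\,\nu(\R^d)^2\le n_d(L)\iint F(y-y')\,d\nu\,d\nu\le n_d(L)\iint(F_1+\eta\varphi_1)(y-y')\,d\nu\,d\nu .
\]
By \eqref{mass}, $\varphi_1*\nu\le C$ and $F_1*\nu(y)=\chi(y/L)\int F+O(1/L)$. Using \eqref{weak} and letting $L\to\infty$, we get $F(0)(\int\chi)^2\le\theta_d(\int F\int\chi^2+C\eta)$. Letting $\eta\to0$ and $\chi\to1$ proves \eqref{LP}.

Take $F=\phi^2$, where $\hat\phi$ is a smooth even approximation from inside to the indicator of the ball of radius $1/2$. Then \eqref{LP} shows that $\theta_d$ is at least $(2\pi)^{-d}$ times the volume of that ball. With \eqref{theta}, this proves positivity and the case $d=1$.

For $(d,\varrho)=(8,\sqrt2)$ and $(24,2)$, the papers \cite{viazovska,ckmrv} construct a radial Schwartz function $f$ with $f\le0$ on $|x|\ge\varrho$, $\hat f\ge0$ and $f(0)=\int f=1$. The choice $F(y)=\hat f(y/\varrho)$ gives $\theta_d\ge(2\pi\varrho)^{-d}$. Conversely, the $E_8$ and Leech lattices are self-dual with minimal length $\varrho$. By Poisson summation, their dilates by $2\pi\varrho$ carry members of $\mathcal M$. These have $(2\pi\varrho)^{-d}$ points per unit volume.
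\end{proofs}

Let $V(E)$ be the volume of $\{x:p(x)>e^{-E}\}$. We assume that
\begin{equation}\label{assump}
p\text{ is bounded},\qquad\E|X|^{2+\delta}<\infty\text{ for some }\delta>0,\qquad V(2E)\le CV(E)\text{ for all large }E .
\end{equation}
This holds for bounded densities with compact support and for log-concave densities. It also holds for bounded densities such that $-\log p(x)$ is comparable to a positive power of $|x|$ at infinity. Put
\[
E=\log\frac1\varepsilon,\qquad J(E)=\int(E+\log p)_+^{d/2}\,dx=\int\Big(\log_+\frac p\varepsilon\Big)^{d/2}dx .
\]

\begin{theorems}\label{weyl}
Under Assumption \eqref{assump},
\[
\lim_{\varepsilon\to0}\ \liminf_{D\to0}\frac{D^{d/2}N(D,\varepsilon)}{J(E)}=\lim_{\varepsilon\to0}\ \limsup_{D\to0}\frac{D^{d/2}N(D,\varepsilon)}{J(E)}=\theta_d .
\]
Moreover, let the grids $A_{D,\varepsilon}$ attain $N(D,\varepsilon)$, and let $\nu_\varepsilon$ be any vague limit point of $D^{d/2}\sum_{y\in A_{D,\varepsilon}}\delta_y$ as $D\to0$. Then, as $\varepsilon\to0$,
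\[
\big\|\nu_\varepsilon-\theta_d(\log_+(p/\varepsilon))^{d/2}dx\big\|_{\mathrm{TV}}=o(J(E)).
\]
\end{theorems}

The proof rests on a lemma about approximating a constant density. Let $w$ be the probability density proportional to $(1+|z|)^{-d-1}$.

\begin{lemma}\label{local}
(a) For $0<\eta<1$, $t\ge1$ and $\mu\in\mathcal M$, we have $\sup|\mu*\varphi_t-1|^2\le C_\eta e^{-(1-\eta)t}$.

(b) For every $L$ there is $t_L\ge1$ with the following property. If $t\ge t_L$ and a finite positive measure $\mu$ satisfies
\begin{equation}\label{hyp}
\int\Big(\sqrt{\mu*\varphi_t(\sqrt t\,z)}-1\Big)^2w(z)\,dz\le e^{-t},
\end{equation}
then $\mu$ has at least $n_d(L)$ support points in $(-L/2,L/2)^d$.
\end{lemma}
\begin{proofs}
For (a), use a fixed smooth frequency cutoff to write $\varphi_t=F+F'$, where $F\in\mathcal B$ and $\hat F'$ vanishes for $|\xi|^2\le1-\eta/2$. Then $\mu*F=1$. Integration by parts gives $|F'|\le C_\eta e^{-(1-\eta)t/2}w$, and \eqref{mass} completes the proof.

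For (b), let $G=\mu*\varphi_t$. By \eqref{hyp} and the Cauchy-Schwarz inequality, $\int|G(\sqrt tz)-1|w(z)dz\le3e^{-t/2}$. Let $F\in\mathcal B$ have spectrum in $|\xi|\le\varrho<1$. Then $F=f*\varphi_t$ with $\hat f=\hat Fe^{t|\xi|^2/2}$, and integration by parts gives $|f|\le C_Ft^{d+1}e^{\varrho^2t/2}w$. For every $y_0$ it follows that
\begin{equation}\label{almost}
\Big|\int F(y-y_0)\,d\mu-\int F\Big|=\Big|\int f(y-y_0)(G-1)\,dy\Big|\le C_F(1+|y_0|)^{d+1}t^{2d+1}e^{-(1-\varrho^2)t/2}.
\end{equation}
Suppose that (b) fails for measures $\mu_k$ with $t_k\to\infty$. Taking $F=F_0$ shows that they give mass at most $C(1+|y_0|)^{d+1}$ to the unit cube at $y_0$. So a subsequence converges vaguely, and also against all Schwartz functions. By \eqref{almost} the limit is in $\mathcal M$. It has fewer than $n_d(L)$ support points in the open cube, a contradiction.
\end{proofs}

We now prove Theorem \ref{weyl}.

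\begin{proofs}
We record some consequences of \eqref{assump} for large $E$. The function $V$ grows at most polynomially, and
\begin{equation}\label{Jlow}
J(E)\ge(E/2)^{d/2}V(E/2)\ge cE^{d/2}V(2E).
\end{equation}
For $0\le b\le E$, the integrands of $J(E\pm b)$ vanish outside a set of volume $V(2E)$ and differ by at most $C\sqrt{b/E}\,E^{d/2}$. Hence
\begin{equation}\label{Jreg}
J(E+b)-J(E-b)\le C\sqrt{b/E}\;J(E).
\end{equation}
Put $\Theta(x)=\min(1,x)^{d/(d+2)}$. Splitting the region $p\le e^{-E}$ according to $2^kE\le-\log p<2^{k+1}E$ gives
\begin{equation}\label{Theta}
\int\Theta(pe^E)\,dx\le CV(E).
\end{equation}

\textbf{We first prove the upper bound.} Fix $0<\eta<1/2$ and a small $\varepsilon$, and put $\varepsilon'=\varepsilon^{1+\eta}$. Take a large cube $Q$ centred at the origin, and divide it dyadically into equal small cubes $Q_i$ of volume $|Q_i|$. Let $p_i$ be the mean of $p$ on $Q_i$, and let $\bar p=p_i$ on $Q_i$.

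For each cube with $p_i>0$ we build a discrete measure $\mu_i$ on $Q_i$ whose mass tends to $|Q_i|$ as $D\to0$. It depends on $D$ but not on $u\in[(1-\eta)D,(1+\eta)D]$. Write $G_i=\mu_i*\varphi_u$. All limits as $D\to0$ below are uniform in $u$.

Suppose $p_i\ge\varepsilon'$. Put $t_i=(1-\eta)^{-2}(\log(p_i/\varepsilon')+C'_\eta)$, with $C'_\eta$ large. Dilate a member of $\mathcal M$ by $\sqrt{D/t_i}$, multiply it by $(D/t_i)^{d/2}$, and restrict it to the interior of $Q_i$. By \eqref{theta}, we can choose it so that the result $\mu_i$ has at most $\theta_d(t_i/D)^{d/2}|Q_i|$ atoms.

By \eqref{mass}, for small $D$ the function $G_i$ lies between positive constants on $Q_i$, independently of $D$. At each interior point, the part of the measure removed by the restriction has a vanishing effect as $D\to0$. So Lemma \ref{local}(a) gives $\limsup|G_i(x)-1|^2\le\varepsilon'/(4p_i)$ there. By \eqref{weak}, $\mu_i$ converges weakly to Lebesgue measure on $Q_i$. As $G_i$ is bounded, $\int_{Q_i}p\,(G_i-1)\to0$. Since $\ell(x)\le(x-1)^2$ for $|x-1|\le1/2$, we conclude that
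\[
\limsup_{D\to0}\int_{Q_i}-p\log G_i\le\varepsilon'|Q_i| .
\]

Suppose $0<p_i<\varepsilon'$, and put $b_i=(\varepsilon'/p_i)^{1/(d+2)}>1$. Divide $Q_i$ into equal subcubes of side $(1+o(1))b_i\sqrt D$, and place the volume of each at its centre. The nearest atom alone gives $-\log G_i\le Cb_i^2$ on $Q_i$. So $\mu_i$ has $(1+o(1))D^{-d/2}\Theta(p_i/\varepsilon')|Q_i|$ atoms, and
\[
\int_{Q_i}-p\log G_i\le C\varepsilon'\,\Theta(p_i/\varepsilon')|Q_i| .
\]

Let $p_Q=\Pr\{X\notin Q\}$. If $p_Q>0$, we cover the complement of $Q$ with $k=\lceil D^{-d/2}\rceil$ atoms. Pierce's bound \cite[Corollary 6.7]{graf} states that, for large $k$, every random vector $X'$ with a finite $(2+\delta)$-th moment has a $k$-point quantizer with mean squared error at most $Ck^{-2/d}(1+\E|X'|^{2+\delta})$. Here $C$ depends only on $d$ and $\delta$. Apply this to $X$ conditioned on $X\notin Q$, and let $\mu_0$ give mass $p_Q/k$ to each of the points. Using the nearest atom again,
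\[
\int_{Q^c}p\log\frac p{\mu_0*\varphi_u}\le p_Q\log\frac1{p_Q}+C\,\E\big[(1+|X|^{2+\delta})1_{X\notin Q}\big]=:e_Q .
\]
The quantity $e_Q$ tends to $0$ as $Q$ grows. If $p_Q=0$, take $\mu_0=0$ and $e_Q=0$.

The mass of $\mu_0+\sum p_i\mu_i$ tends to $1$. Let $r$ be its normalization and $A$ its support. We have shown that
\begin{align*}
\limsup_{D\to0}\ \sup_uK(r,u)&\le e_Q+\int_Qp\log\frac p{\bar p}+C\varepsilon'\int_Q\Theta(\bar p/\varepsilon'),\\
\limsup_{D\to0}D^{d/2}\#A&\le1+\frac{\theta_d}{(1-\eta)^{2d}}\int_Q\Big(\log_+\frac{\bar p}{\varepsilon'}\Big)^{d/2}+C_\eta\int_Q\Theta(\bar p/\varepsilon').
\end{align*}
As the partition is refined, $\bar p\to p$ boundedly and almost everywhere on $Q$. In particular, $\int_Qp\log(p/\bar p)=\int_Q(p\log p-\bar p\log\bar p)\to0$.

Choose $Q$ large and then the partition fine. By \eqref{Theta}, the first bound is then at most $\varepsilon/2+C\varepsilon^{1+\eta}V(2E)$, which is less than $\varepsilon$ for small $\varepsilon$. Lemma \ref{reduce}(b) gives $R_A(D)\le R_L(D)+\varepsilon$ for small $D$. Thus
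\[
\limsup_{D\to0}D^{d/2}N(D,\varepsilon)\le2+\theta_d(1-\eta)^{-2d}J((1+\eta)E)+C_\eta V(2E).
\]
Divide by $J(E)$, let $\varepsilon\to0$, and then let $\eta\to0$. By \eqref{Jlow} and \eqref{Jreg}, this proves the upper bound. It also recovers the known fact \cite{lz} that $R(D)-R_L(D)\to0$.

\textbf{Next, we prove a lower bound on every Borel set.} Fix $L$ and a small $\varepsilon$, and let $D\to0$ along a sequence defining $\nu_\varepsilon$. For small $D$, Lemma \ref{reduce}(a) gives a probability measure $r$ on $A_{D,\varepsilon}$ with $K(r,D)\le2\varepsilon$. Put $g=r*\varphi_D$ and
\[
b_D(x)=\int\Big(\sqrt{g(x+\sqrt Dz)}-\sqrt{p(x)}\Big)^2w(z)\,dz .
\]
Since $\int(\sqrt g-\sqrt p)^2\le2\varepsilon$ and translation is continuous in $L^2$, we have $\int b_D\le4\varepsilon+o(1)$. Hence, for small $D$, the set $\Omega_D=\{b_D>E\varepsilon\}$ has volume at most $5/E$.

Let $S_1,\dots,S_k$ be disjoint compact sets, and suppose that $t_L\le t_i\le E-\log E+\log p(x)$ on $S_i$. For $x\in S_i\setminus\Omega_D$, consider the measure
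\[
\mu(B)=\frac{(t_i/D)^{d/2}}{p(x)}\;r\big(x+\sqrt{D/t_i}\,B\big).
\]
With $t=t_i$, the left side of \eqref{hyp} is $b_D(x)/p(x)\le e^{-t_i}$. So the cube of side $L\sqrt{D/t_i}$ centred at $x$ contains at least $n_d(L)$ nodes. Integrate this count over $x\in S_i\setminus\Omega_D$. Each node contributes at most $L^d(D/t_i)^{d/2}$, and only nodes within distance $o(1)$ of $S_i$ contribute. Since $t_i\le2E$, summing over $i$ and letting $D\to0$ gives
\[
\sum_i\nu_\varepsilon(S_i)\ge\frac{n_d(L)}{L^d}\Big(\sum_it_i^{d/2}|S_i|-\frac5E(2E)^{d/2}\Big).
\]
Approximate $E-\log E+\log p$ from below by simple functions on the set where it is at least $t_L$. By inner regularity, every Borel set $S$ then satisfies
\[
\nu_\varepsilon(S)\ge\frac{n_d(L)}{L^d}\Big(\int_S(E-\log E-t_L+\log p)_+^{d/2}dx-\frac5E(2E)^{d/2}\Big).
\]
Apply \eqref{Jlow} and \eqref{Jreg}, and recall that $L$ is arbitrary. As $\varepsilon\to0$, we get
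\begin{equation}\label{setwise}
\nu_\varepsilon(S)\ge\theta_d\int_S(E+\log p)_+^{d/2}dx-o(J(E)),
\end{equation}
uniformly in $S$ and in the choice of $\nu_\varepsilon$.

Take $S=\R^d$ and a limit point along a sequence realizing $\liminf_{D\to0}D^{d/2}N(D,\varepsilon)$. This proves the lower bound. Finally, the upper bound gives $\nu_\varepsilon(\R^d)\le(\theta_d+o(1))J(E)$ for every limit point. Together with \eqref{setwise}, this proves the statement in total variation.
\end{proofs}

\section{Examples}
Consider the unit-variance Gaussian source at one bit per sample, so that $D=1/4$. Then $q=(4-\sqrt7)/3$. Asymptotically, each extra node multiplies the least error by $q^2\approx0.204$. The corresponding ratio in the bound of \cite{wuverdu} is $\rho^2=0.5625$.

The simplest choice in Section III is $a=1$, for which $\mu$ is the Gauss-Hermite rule. The grid \eqref{grid} then consists of the Gauss-Hermite nodes of the optimal reproduction $\mathcal N(0,\rho)$, contracted by the factor $(1-\rho^2)^{1/4}$. By \eqref{chi}, its error $K(r,D)$ asymptotically exceeds the optimum by at most the factor $\langle|1-z^2|\rangle_{\sqrt q}<4/\pi$.

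With the limits taken as in Theorem \ref{weyl} and $E=\log(1/\varepsilon)$, three scalar sources give the following counts. The first is the source used in the experiments of \cite{chen}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Source & Asymptotic value of $\sqrt D\,N(D,\varepsilon)$\\
\hline
Uniform on $[-8,8]$ & $(8/\pi)\,E^{1/2}$\\
Gaussian $\mathcal N(0,\sigma^2)$ & $\sigma E/(2\sqrt2)$\\
Laplacian $e^{-|x|/b}/(2b)$ & $2bE^{3/2}/(3\pi)$\\
\hline
\end{tabular}
\end{center}
The Gaussian row can be checked against Theorem \ref{gauss}, which gives $N(D,\varepsilon)\sim E/(2\log(1/q))$ at fixed $D$. Since $\log(1/q)\sim\sqrt{2D}/\sigma$ as $D\to0$, the two orders of limits agree for this source.

\section{Conclusion}
Under squared error, we have found the exact asymptotic error of the best $n$-node scheme for the scalar Gaussian source, and the exact asymptotic capacity gap of the best $n$-point Gaussian constellation. For sources satisfying \eqref{assump}, we have found the least number of nodes and their density when $D\to0$ and then $\varepsilon\to0$. The value of $\theta_d$ for $d\notin\{1,8,24\}$, and the exponent for vector Gaussian sources at fixed distortion, are not determined here.

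\end{document}
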